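# A near-optimal universal mechanism for private estimation and sequential testing of label-invariant properties

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that interaction has limited power in locally private inference about *label-invariant* properties of a discrete distribution, such as collision probability, entropy and support size. For $\alpha\le 1$ we give a single non-interactive $\alpha$-locally private mechanism that collects one bit from each of $\tilde O(\alpha n^{3/2})$ users and outputs a distribution. Once labels are permuted, no fully interactive $\alpha$-locally private mechanism with $n$ users can tell this distribution from the true one. The bound does not depend on the support size. Hence every label-invariant task that $n$ interactive users can solve is solved by $\tilde O(\alpha n^{3/2})$ non-interactive users, although for general tasks the gap is exponential. The exponent $3/2$ is optimal, and a collision probability test attains it. The mechanism also gives a private sequential test for every label-invariant hypothesis. This test stops after $\tilde O(\alpha n^{3/2})$ users whenever $n$ users suffice for an interactive test designed with knowledge of the true distribution up to relabeling. Here $3/2$ is optimal even among fully interactive sequential tests.

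## 1 INTRODUCTION

A property of a discrete distribution $p=(p_1,\dots,p_k)$ is *label-invariant* if permuting the coordinates of $p$ does not change it. The simplest example is the collision probability $C(p)=\sum_i p_i^2$. Others are the Shannon and Rényi entropies, the support size, the distance to uniformity, and the total mass of the most frequent symbols.

Under local differential privacy these properties have mostly been studied one at a time. Busa-Fekete and Syed (2025) gave a non-interactive one-bit mechanism for $C(p)$ whose sample complexity is independent of $k$, along with sequential tests that adapt to an unknown gap. They also examined the obvious general-purpose method, which estimates $p$ privately and evaluates the property on the estimate. They showed that its sample complexity can grow with $k$, even for collision probability.

Their work suggests three questions:

1. Is there a general-purpose mechanism after all?
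2. How much is lost by insisting on a single round?
3. How much does a private sequential test pay for not knowing the alternative?

For unrestricted tasks, the loss in the second question is exponential (Kasiviswanathan et al., 2011). We show that for label-invariant tasks all three questions are governed by the exponent $3/2$.

### 1.1 Our contributions

**Private estimation:** We give a non-interactive one-bit mechanism whose output can replace $p$ in *every* label-invariant task solvable by $n$ fully interactive users. It needs $\tilde O(\alpha n^{3/2})$ users for any $k$, and the task may be chosen after the data are collected (Theorem 2 and Corollary 1). The exponent cannot be improved, even by a non-interactive mechanism designed for one task. The extremal task is a collision probability test (Theorem 3).

**Sequential testing:** We give a non-interactive private sequential test for an arbitrary label-invariant null hypothesis. On every alternative it uses $\tilde O(\alpha n^{3/2})$ users, where $n$ is the sample complexity of the best fully interactive test tailored to that alternative (Theorem 5). For some null hypotheses no sequential test has a smaller exponent, however much it interacts (Theorem 6).

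Both upper bounds come from one structural result (Theorem 4). Suppose each probability is known to within a small multiple of $(\alpha^2n)^{-3/4}$. Then all that an $n$-user mechanism can still detect, up to relabeling, is the mass of groups of nearly equiprobable symbols and the collision probability of the residual. In this sense the obstacle to plug-in estimation found by Busa-Fekete and Syed is the only nonlinear one.

All proofs are in the supplementary material.

## 2 RELATED WORK

Interaction can reduce the sample complexity of locally private learning exponentially (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019). Querying a user repeatedly can give another exponential saving (Joseph, Mao and Roth, 2020), although it does not help in simple hypothesis testing (Joseph et al., 2019).

For functionals, polynomial gaps were found by Berrett and Butucea (2020) and by Butucea, Rohde and Steinberger (2023), in models whose non-interactive users share no randomness. Butucea and Issartel (2021) studied power sums and asked when interaction helps in general. Bravo-Hermsdorff et al. (2022) studied Gini and collision entropy. Issartel (2026) developed lower bounds for additive functionals, and showed that sequential interaction improves the minimax rate for Shannon entropy by at most logarithmic factors. We know of no earlier polynomial bound, free of $k$, on the value of interaction for all label-invariant tasks.

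Without privacy, general-purpose estimators of label-invariant properties are known (Valiant and Valiant, 2011; Han, Jiao and Weissman, 2018). Profile maximum likelihood competes with every estimator of such a property (Acharya et al., 2017; Han and Shiragur, 2021). These analyses start from a statistic of the sample, its profile, that is sufficient for all label-invariant tasks. In the local model the mechanism decides what is observed, so no such statistic is given in advance.

Our sequential benchmark is the private version of the one used in competitive testing (Acharya et al., 2012; Blanc, Canonne and Waingarten, 2025). Adar (2026) studies instance-optimal estimation of the collision norm without privacy.

The closest analogue of our result is in quantum query complexity, where permutation symmetry rules out superpolynomial speedups (Aaronson and Ambainis, 2014). Chailloux (2019) proves such a theorem by replacing a random permutation with a random function of small range. Our hashing step plays the same role, with a different analysis.

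## 3 PRELIMINARIES

Let $\Delta_k$ be the set of distributions on $[k]$, where $k\ge2$. Let $\sigma p$ be the relabeling of $p$ by a permutation $\sigma$. We write $C(z)=\sum_i z_i^2$ for any real vector $z$. Throughout, $0<\alpha\le1$.

Each of $n$ users holds an independent sample from $p$. At each step of a *mechanism*, the server picks a user on the basis of the transcript so far and its own coins. That user replies with a message that depends on the transcript, her sample and her private coins. A user may be picked many times, so mechanisms are *fully interactive* by default. A mechanism is *non-interactive* if every user sends one message that does not depend on the other users' messages. As in Busa-Fekete and Syed (2025), the server may share random hash functions with the users.

The transcript includes the server's coins and its final answer. A mechanism satisfies *$\alpha$-local differential privacy* ($\alpha$-LDP) if changing one user's sample multiplies the probability of each transcript by at most $e^\alpha$. We take transcripts to be discrete. For general message spaces, sums over transcripts become integrals.

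We write
$$N=\alpha^2n$$
and assume $N\ge1$. The symbols $O$, $\Omega$ and $\lesssim$ hide universal constants. A tilde also hides powers of $\log(2N)$.

A *label-invariant task* assigns to each $p\in\Delta_k$ a set $A(p)$ of correct answers, with $A(\sigma p)=A(p)$ for all $\sigma$. This covers estimation, testing and promise problems.

Let $M(p)$ be the law of the transcript of mechanism $M$, and let $\bar M(p)=\frac1{k!}\sum_\sigma M(\sigma p)$. Define
$$D_n(p,q)=\sup_M\ d_{\rm TV}\big(\bar M(p),\bar M(q)\big),$$
where $M$ ranges over all fully interactive $\alpha$-LDP mechanisms with $n$ users. This is a pseudometric. It is nondecreasing in $n$, and relabeling either argument does not change it.

In the **private estimation problem**, the server must privately compute $\hat p\in\Delta_k$ for which $D_n(p,\hat p)$ is small. It may use more than $n$ users.

In the **sequential testing problem**, we are given $\delta\in(0,1/3]$ and a null hypothesis $\mathcal P\subseteq\Delta_k$ that is closed under relabeling, such as $\{q:C(q)=c_0\}$. A test enrolls users one after another and may reject at any time. If $p\in\mathcal P$, the probability that it ever rejects must be at most $\delta$.

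For $p\notin\mathcal P$, let $n^*(p)$ be the least $n\ge\alpha^{-2}$ for which some fully interactive $\alpha$-LDP mechanism with $n$ users rejects with probability at least $2/3$ on every relabeling of $p$, and at most $1/3$ on every $q\in\mathcal P$. That mechanism may depend on $p$. The sequential test may not.

## 4 PRIVATE ESTIMATION

The exponent $3/2$ has a simple origin. A mechanism with $n$ users resolves individual probabilities to about $N^{-1/2}$, so it can single out about $\sqrt N$ symbols. In a second round it can measure their total mass, again to accuracy $N^{-1/2}$. To match this, a non-interactive histogram must add up $\sqrt N$ separate estimates. Each then needs accuracy $N^{-3/4}$, which costs $N^{3/2}/\alpha^2=\alpha n^{3/2}$ users. We must show that no other use of interaction is more expensive to imitate, and we must account for symbols that are too rare to appear in the histogram.

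Mechanism 1 hashes the alphabet and runs a standard one-bit frequency estimator (Warner, 1965; Bassily and Smith, 2015) three times. The first run gives a rounded lower bound $r$ on the hashed distribution. The other two estimate the collision probability of the residual, using all pairs of users from different runs. The server then finds a distribution that fits both estimates.

The fit to the histogram is measured by the seminorm
$$\|z\|_r=\sup\Big\{\Big|\sum_i z_iG(r_i)\Big| \;:\; G:[0,\infty)\to[-\sqrt N,\sqrt N]\text{ is }N\text{-Lipschitz},\ G(0)=0\Big\}.$$
We call the level sets of $r$ its *bins*. The seminorm depends only on the sum of $z$ over each bin.

> **Mechanism 1** Universal private estimation
>
> **Parameters:** $n$, $\alpha$ and $\gamma\in(0,1]$. Set
> $$\tau=\gamma N^{-3/4},\quad d=\min\{k,\lceil N/\gamma\rceil\},\quad \lambda=\frac{e^\alpha-1}{e^\alpha+1},\quad m=\Big\lceil\frac{2\log(4N/\gamma^2)}{\lambda^2\tau^2}\Big\rceil .$$
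>
> 1. The server splits $3m$ users into three groups of size $m$. It broadcasts a uniformly random function $h:[k]\to[d]$, or the identity if $d=k$.
> 2. The server sends each user $u$ an independent uniform vector $s_u\in\{-1,1\}^d$.
> 3. User $u$, holding sample $X_u$, sends $v_u=s_u(h(X_u))$ with probability $e^\alpha/(e^\alpha+1)$, and the opposite sign otherwise.
> 4. For $j=1,2,3$ the server computes $y^{(j)}=\frac1{\lambda m}\sum_{u\in\text{group }j}v_us_u$.
> 5. The server sets $r_i=\tau\max\{0,\lfloor y^{(1)}_i/\tau\rfloor-1\}$ and $\hat C=\langle y^{(2)}-r,\;y^{(3)}-r\rangle$.
> 6. Let $Q=\{q\in\Delta_d: r_i\le q_i\le r_i+3\tau\text{ for all }i\}$. The server outputs a minimizer $\hat p$ over $Q$ of
> $$\Phi(q)=\|q-y^{(2)}\|_r+N\,|C(q-r)-\hat C|,$$
> or any element of $\Delta_d$ if $Q$ is empty. The output is padded with zeros to length $k$.

**Theorem 1.** *Mechanism 1 is non-interactive, receives one bit from each user, and satisfies $\alpha$-LDP.*

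**Theorem 2.** *Mechanism 1 uses $O\big(\alpha n^{3/2}\gamma^{-2}\log(2N/\gamma)\big)$ users. For every $k$ and every $p\in\Delta_k$,*
$$\mathbb E\,[D_n(p,\hat p)]\le O(\gamma).$$
*The same guarantee can be obtained by replacing Step 6 with $O(1/\gamma)$ convex quadratic programs of size polynomial in $d$.*

The supremum over mechanisms is inside the expectation. So a single output serves all tasks at once, including tasks chosen after $\hat p$ has been seen.

**Corollary 1.** *Suppose a fully interactive $\alpha$-LDP mechanism with $n$ users solves a label-invariant task with probability at least $1-\delta$ on every $p$. Then a non-interactive one-bit $\alpha$-LDP mechanism with $O\big(\alpha n^{3/2}\gamma^{-2}\log(2N/\gamma)\big)$ users solves it with probability at least $1-\delta-\gamma$. The users' messages do not depend on the task.*

### 4.1 Lower bound

Up to logarithmic factors, the largest gap that Corollary 1 allows already occurs for collision probability.

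**Theorem 3.** *Let $k$ be even and $c_0=2/k-1/k^2$. Consider the task of deciding whether $C(p)=c_0$ or $p$ is uniform on some $k/2$ symbols.*

*(a) A two-round $\alpha$-LDP mechanism solves it with probability $0.9$ using $n=O(k^2\log k/\alpha^2)$ users.*

*(b) Every non-interactive $\alpha$-LDP mechanism that solves it with probability $2/3$ has at least $k^3/(9\alpha^2)=\tilde\Omega(\alpha n^{3/2})$ users.*

### 4.2 Reduction to collision probability

The next theorem is our main technical result. Part (a) justifies the hashing in Step 1, and part (b) justifies the objective in Step 6.

**Theorem 4.** *Let $p,q\in\Delta_k$.*

*(a) If $q$ is obtained from $p$ by merging symbols, then $D_n(p,q)\lesssim N\,(C(q)-C(p))$.*

*(b) Let $0<\tau\le N^{-3/4}$, and let the entries of $r$ be nonnegative integer multiples of $\tau$. If $p_i,q_i\in[r_i,r_i+3\tau]$ for all $i$, then*
$$D_n(p,q)\lesssim\|p-q\|_r+N\,\big|C(p-r)-C(q-r)\big|+N^{3/4}\tau .$$

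The proof treats the probability of an event under $\bar M(p)$ as a symmetric polynomial in $p$. Privacy bounds its first three derivatives, even at signed vectors outside the simplex. Symmetry then forces its gradient to be nearly affine in $p_i$ within each bin, with the *same* slope in all bins.

We integrate this gradient along a path from $p$ to $q$. The straight segment is unsuitable, because collision probability dips along it by a detectable amount. We use a nearly circular arc instead. The arc can leave the simplex, which is why signed vectors are needed.

### 4.3 Comparison to previous work

Busa-Fekete and Syed (2025, Theorem 4) showed that plugging in a minimax optimal private estimate of $p$ can make the sample complexity depend on $k$. Theorem 2 shows that a different estimate avoids any additional dependence on $k$, for all label-invariant tasks.

A dedicated mechanism can still be cheaper for a given task. For example, theirs estimates $C(p)$ to error $\varepsilon\le C(p)$ with about $C(p)/(\alpha^2\varepsilon^2)$ users, under approximate privacy. On the instance in Theorem 3 this is of order $k^3/\alpha^2$. That matches our non-interactive lower bound for pure privacy, and a second round improves on it by a factor of nearly $k$.

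## 5 SEQUENTIAL TESTING

Theorem 2 turns sequential testing into a distance computation. We run Mechanism 1 at increasing scales and reject once its outputs are far from the null hypothesis. Let $\gamma_0$ be a constant for which the bound in Theorem 2 is at most $1/28$.

> **Algorithm 2** Private sequential testing of a label-invariant hypothesis
>
> **Given:** $\mathcal P$, $\alpha$ and $\delta$. For $j=0,1,2,\dots$:
>
> 1. Set $n_j=2^j\lceil\alpha^{-2}\rceil$ and $R_j=\lceil 8\log(2(j+1)^2/\delta)\rceil$.
> 2. Run Mechanism 1 with parameters $(n_j,\alpha,\gamma_0)$ independently $R_j$ times, on new users.
> 3. Reject if more than half of the outputs $\hat p$ satisfy $\inf_{q\in\mathcal P}D_{n_j}(\hat p,q)>1/7$.

**Theorem 5.** *Algorithm 2 is non-interactive and satisfies $\alpha$-LDP. For every $p$, with probability at least $1-\delta$ the following hold simultaneously for all label-invariant null hypotheses $\mathcal P$.*

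*(a) If $p\in\mathcal P$, the algorithm never rejects.*

*(b) If $n=n^*(p)<\infty$, the algorithm rejects after at most*
$$O\Big(\alpha n^{3/2}\,\log(2N)\,\log\frac{\log(4N)}{\delta}\Big)$$
*users.*

### 5.1 Lower bound

One might expect an interactive sequential test to avoid this loss. In general it cannot, because not knowing the alternative already forces the same exponent.

**Theorem 6.** *Fix $\alpha$. For every sufficiently large even $k$ there is a label-invariant null hypothesis $\mathcal P\subset\Delta_k$ with the following property. For every fully interactive $\alpha$-LDP sequential test of $\mathcal P$, there is a $p$ with $n^*(p)=O(k^4\log k/\alpha^2)$ on which the test rejects within its first $10^{-7}k^6/\alpha^2$ users with probability less than $1/2$.*

Thus, for $n$ of order $k^4\log k/\alpha^2$, the test needs $\tilde\Omega(\alpha n^{3/2})$ users on some alternative with $n^*(p)\le n$.

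### 5.2 Comparison to previous work

The private sequential tests of Busa-Fekete and Syed (2025) treat the null hypothesis $C(p)=c_0$. Their guarantees are of order $1/(\alpha^2\varepsilon^2)$ up to logarithms, where $\varepsilon=|C(p)-c_0|$. Theorem 5 treats every label-invariant null hypothesis, and measures difficulty by the best test for $p$ itself.

For collision probability, neither guarantee dominates the other. On the instance in Theorem 3 theirs is of order $k^4/\alpha^2$. Ours is $\tilde O(k^3/\alpha^2)$, which is optimal up to logarithms among non-interactive $\alpha$-LDP tests. The doubling schedule is standard, and they use it as well.

## 6 CONCLUSIONS AND FUTURE WORK

For label-invariant tasks, a private histogram corrected by one collision estimate can replace any interactive locally private mechanism. The cost is to raise the effective sample size $\alpha^2n$ to the power $3/2$, and this power is optimal.

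Our upper and lower bounds for estimation differ by a factor of $\log^{5/2}N$. We have treated only pure privacy with $\alpha\le1$. Mechanism 1 is computationally efficient, but we do not claim this for Step 3 of Algorithm 2. It also remains open whether a polynomial bound holds under smaller symmetry groups, such as the one that preserves mutual information.

---

# Supplementary material

The proof of Theorem 2 uses Theorem 4. Lemmas 2 and 3 are proved in Section H and rely on no other result of the paper.

## A Proof of Theorem 1

Given the server's coins, the bits $v_u$ are independent, and $v_u$ depends only on $X_u$. Each of its two values has probability $1/(e^\alpha+1)$ or $e^\alpha/(e^\alpha+1)$. Changing one sample therefore multiplies the probability of a transcript by at most $e^\alpha$. ∎

## B Proof of Theorem 2

Since $\lambda\ge\alpha/3$, the number of users is $3m=O(\alpha^{-2}\gamma^{-2}N^{3/2}\log(2N/\gamma))$, as claimed.

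**Hashing.** Let $p'$ be the law of $h(X)$ given $h$, where $X\sim p$, padded with zeros. If $d=k$ then $p'=p$. Otherwise $p'$ is obtained from $p$ by merging and relabeling, and
$$\mathbb E[C(p')-C(p)]=\frac1d\sum_{i\ne j}p_ip_j\le\frac\gamma N.$$
Theorem 4(a) gives $\mathbb E D_n(p,p')\lesssim\gamma$. From now on we condition on $h$.

**The first group.** Let $\mathcal E$ be the event $\|y^{(1)}-p'\|_\infty\le\tau$. By Lemma 3 and $d\le2N/\gamma$,
$$\Pr[\mathcal E^c]\le 2d\cdot\frac{\gamma^2}{4N}\le\gamma.$$
On $\mathcal E$ we have $r_i\le p'_i\le r_i+3\tau$ for all $i$. So $p'\in Q$ and $\|r\|_1\le1$. Theorem 4(b) and the triangle inequality give
$$D_n(p',\hat p)\lesssim\Phi(p')+\Phi(\hat p)+\gamma\le2\Phi(p')+\gamma. \tag{1}$$

Since $D_n\le1$, it remains to prove $\mathbb E\,\Phi(p')\lesssim\gamma$ conditionally on any $y^{(1)}$ in $\mathcal E$. Put $z=y^{(2)}-p'$ and $z'=y^{(3)}-p'$, viewed in $\mathbb R^d$. By Lemma 3 these vectors are independent and centered, with covariance at most $\nu^2I$, where
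$$\nu^2=\frac1{m\lambda^2}\le\frac{\tau^2}{1+\log N}.$$

**The first term of $\Phi$.** For integers $j\ge0$ let $I_j=[j/\sqrt N,(j+1)/\sqrt N)$, and let $m_j$ be the number of indices $i$ with $r_i\in I_j$. Every $G$ in the definition of $\|\cdot\|_r$ satisfies
$$\sum_{i:\,r_i\in I_j}z_iG(r_i)=G(j/\sqrt N)\sum_{i:\,r_i\in I_j}z_i+\int_{I_j}G'(t)\sum_{i:\,r_i\in I_j,\ r_i>t}z_i\;dt .$$
A sum of $a$ fixed coordinates of $z$ has expected absolute value at most $\nu\sqrt a$. For $j\ge1$, the expected supremum over $G$ of the display is therefore at most $2\nu\sqrt{Nm_j}$.

For $j=0$ the first term vanishes. By Cauchy–Schwarz, the expected supremum is then at most
$$N\nu\int_0^{1/\sqrt N}\sqrt{\#\{i:r_i>t\}}\,dt\le N\nu\sqrt{\|r\|_1/\sqrt N}\le\nu N^{3/4}.$$

We have $\sum_j jm_j\le\sqrt N$, and $m_j=0$ for $j>\sqrt N$. Cauchy–Schwarz again gives $\sum_{j\ge1}\sqrt{m_j}\le N^{1/4}\sqrt{1+\log N}$. Altogether
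$$\mathbb E\|z\|_r\le3\nu N^{3/4}\sqrt{1+\log N}\le3\gamma.$$

**The second term of $\Phi$.** We have
$$\hat C-C(p'-r)=\langle p'-r,z\rangle+\langle p'-r,z'\rangle+\langle z,z'\rangle.$$
The three terms are centered and uncorrelated, and $C(p'-r)\le3\tau$. Hence
$$N^2\,\mathbb E\big(\hat C-C(p'-r)\big)^2\le N^2(6\tau\nu^2+d\nu^4)\le6\gamma^3N^{-1/4}+2\gamma^3\le8\gamma^2.$$
This proves the error bound.

**Computation.** Suppose $Q$ is nonempty, so that $\|r\|_1\le1$. By (1) and $D_n\le1$, it suffices to find $\hat p\in Q$ with $\Phi(\hat p)\le\min_Q\Phi+O(\gamma)$ whenever $\min_Q\Phi\le1$.

For $t=\gamma,2\gamma,\dots,\lceil1/\gamma\rceil\gamma$, let $Q_t=\{q\in Q:\|q-y^{(2)}\|_r\le t\}$. The seminorm is the value of a linear program in the numbers $G(r_i)$. By duality, $Q_t$ has a linear description of polynomial size with auxiliary variables.

If $Q_t$ is nonempty, let $q^-$ minimize $C(q-r)$ over it. Obtain $q^+$ from $q^-$ by moving mass within bins until each bin has at most one coordinate strictly between $r_i$ and $r_i+3\tau$. Bin sums are unchanged, so $q^+\in Q_t$.

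Every $q\in Q$ satisfies $C(q-r)\le3\tau(1-\|r\|_1)$. There are $O(\tau^{-1/2})$ bins, by (4) below, so $q^+$ attains this bound up to $O(\tau^{3/2})$. The segment $[q^-,q^+]$ thus attains every value of $C(q-r)$ on $Q_t$ up to $O(\tau^{3/2})\le O(\gamma/N)$.

For each $t$, take the point of the segment whose value is closest to $\hat C$. Output the candidate with the smallest $\Phi$. If $q^*$ minimizes $\Phi$, the candidate for the least $t\ge\|q^*-y^{(2)}\|_r$ has objective at most $\Phi(q^*)+O(\gamma)$. ∎

## C Proof of Corollary 1

Let $M$ be the given mechanism. Run Mechanism 1 with its accuracy parameter reduced by a constant factor, so that $\mathbb E D_n(p,\hat p)\le\gamma$. The server then draws a uniform permutation $\sigma$, simulates $M$ on $n$ synthetic samples from $\sigma\hat p$, and returns the answer.

Since $A(\sigma p)=A(p)$, the answer lies in $A(p)$ with probability at least $1-\delta$ under $\bar M(p)$. Under $\bar M(\hat p)$ this probability is at least $1-\delta-D_n(p,\hat p)$. Taking expectations completes the proof. ∎

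## D Proof of Theorem 3

**Part (a).** By Lemma 3, $O(k^2\log k/\alpha^2)$ users estimate all probabilities to within $1/(2k)$ with probability $0.95$. Let $S$ be the set of the $k/2$ symbols with the largest estimates. In a second round, $O(k^2/\alpha^2)$ new users estimate $p(S)$ to within $1/(10k)$ with probability $0.95$.

If $p$ is uniform on $k/2$ symbols and the first round succeeds, then $p(S)=1$. If $C(p)=c_0$, then $p(S)^2\le|S|\,c_0=1-1/(2k)$, so $p(S)\le1-1/(4k)$. Comparing the estimate with $1-1/(8k)$ solves the task.

**Part (b).** We use the paired perturbations of Paninski (2008) and a standard chi-square contraction argument (see Acharya et al., 2019). For $z\in\{-1,1\}^{k/2}$ write
$$\bar z=(z_1,-z_1,\dots,z_{k/2},-z_{k/2}).$$
Let $p_z=(\mathbf 1+\bar z)/k$ and $q_z=(\mathbf 1+\sqrt{1-1/k}\,\bar z)/k$. Then $p_z$ is uniform on $k/2$ symbols and $C(q_z)=c_0$. Also $p_z-q_z=a\bar z$ with $0\le a\le k^{-2}$.

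Fix the server's coins and one user. By privacy, she sends message $\omega$ on input $i$ with probability $\rho(\omega)w_\omega(i)$, where $w_\omega\in[1,e^\alpha]^k$ and $\sum_\omega\rho(\omega)\le1$. The KL divergence between her message laws under $p_z$ and $q_z$ is at most their chi-square divergence. This is at most $a^2\sum_\omega\rho(\omega)\langle\bar z,w_\omega\rangle^2$.

For uniform $z$,
$$\mathbb E\langle\bar z,w_\omega\rangle^2=\sum_{j=1}^{k/2}\big(w_\omega(2j-1)-w_\omega(2j)\big)^2\le\frac k2(e^\alpha-1)^2\le2k\alpha^2.$$
Messages are independent given the server's coins. A non-interactive mechanism with $n'$ users therefore satisfies
$$\mathbb E_z\,d_{\rm KL}\big(M(p_z),M(q_z)\big)\le2n'\alpha^2/k^3.$$
If it succeeds with probability $2/3$, Pinsker's inequality shows that each of these divergences is at least $2/9$. Hence $n'\ge k^3/(9\alpha^2)$. ∎

## E Proof of Theorem 4

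Fix an $\alpha$-LDP mechanism $M$ with $n$ users and a set $\mathcal O$ of transcripts. Let
$$\mathcal X=\Big\{x\in\mathbb R^k:\sum_ix_i=1,\ \|x\|_1\le2\Big\}.$$
This convex, permutation-invariant set consists of the vectors with total mass one and negative mass at most $1/2$. With $P_x$ as in Section H, define
$$f(x)=\frac1{k!}\sum_\sigma\sum_{\omega\in\mathcal O}P_{\sigma x}(\omega).$$
This is a symmetric polynomial, and $f(p)=\bar M(p)(\mathcal O)$ for $p\in\Delta_k$. It suffices to bound $|f(p)-f(q)|$.

Lemma 2 and Cauchy–Schwarz give $|f(x+\zeta)|\le\exp(32N\|\zeta\|_1^2)$ for $x\in\mathcal X$ and every complex $\zeta$ with sum zero. Let $\zeta^1,\dots,\zeta^j$ be nonzero real vectors with sum zero, where $j\le3$. Apply Cauchy's estimate to $f(x+\sum_l t_l\zeta^l)$ on the polydisc $|t_l|\le1/(24\sqrt N\|\zeta^l\|_1)$. This bounds the $j$-th derivative:
$$\big|\nabla^jf(x)[\zeta^1,\dots,\zeta^j]\big|\le2\,(24\sqrt N)^j\prod_{l=1}^j\|\zeta^l\|_1\qquad(x\in\mathcal X,\ j\le3). \tag{2}$$

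**Lemma 1.** *Fix $x\in\mathcal X$ and let $g_i=\partial_if(x)$. There are numbers $\kappa$ and $\kappa_{ij}$, for $i\neq j$, such that*
$$g_i-g_j=\kappa_{ij}(x_i-x_j),\qquad|g_i-g_j|\lesssim\sqrt N,\qquad|\kappa_{ij}|,|\kappa|\lesssim N,$$
*and*
$$|\kappa_{ij}-\kappa|\lesssim N^{3/2}\big(|x_i|+|x_j|\big). \tag{3}$$

*Proof.* Let $\mathbf e$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Then $g_i-g_j=\nabla f(x)[\mathbf e]$, which is $O(\sqrt N)$ by (2).

For $t\in[0,1]$ let $T_tx=x-t\frac{x_i-x_j}2\mathbf e$. The linear map $T_t$ is a convex combination of the identity and the transposition of $i$ and $j$. So it preserves $\mathcal X$ and does not increase $\ell_1$ distances.

Coordinates $i$ and $j$ of $T_1x$ are equal, and hence $\nabla f(T_1x)[\mathbf e]=0$ by symmetry. It follows that $g_i-g_j=\kappa_{ij}(x)\,(x_i-x_j)$, where
$$\kappa_{ij}(x)=\frac12\int_0^1\nabla^2f(T_tx)[\mathbf e,\mathbf e]\,dt .$$
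By (2), $|\kappa_{ij}(x)|\lesssim N$, and $|\kappa_{ij}(x)-\kappa_{ij}(x')|\lesssim N^{3/2}\|x-x'\|_1$ for all $x'\in\mathcal X$.

Let $a\ne b$ index the two coordinates of $x$ with the smallest absolute values, and set $\kappa=\kappa_{ab}(x)$. Permute the coordinates in $\{i,j,a,b\}$ so that coordinate $a$ moves to position $i$ and coordinate $b$ moves to position $j$. Call the result $x'$. The symmetry of $f$ gives $\kappa_{ij}(x')=\kappa_{ab}(x)$. Moreover
$$\|x-x'\|_1\le2\big(|x_i|+|x_j|+|x_a|+|x_b|\big)\le4\big(|x_i|+|x_j|\big).$$
This proves (3). ∎

### E.1 Part (a)

The claimed bound adds up over successive merges, so it suffices to merge two symbols $i$ and $j$. By symmetry we may assume $p_i\ge p_j$ and move the mass of $j$ to $i$.

Let $x(t)=p+t\mathbf e$ for $0\le t\le p_j$, with $\mathbf e$ as above. Along this path $x_i\ge x_j$, so Lemma 1 gives
$$\Big|\frac d{dt}f(x(t))\Big|=|g_i-g_j|\lesssim N(x_i-x_j)=\frac N2\,\frac d{dt}C(x(t)).$$
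Integrating over $t$ proves the claim. ∎

### E.2 Part (b)

**The path.** Let $c=(p+q)/2$ and $\xi=(q-p)/2$. Then $|\xi_i|\le\min\{c_i,3\tau/2\}$ and $\|\xi\|_1\le1$.

Let $J$ be the number of bins. Their values are distinct nonnegative multiples of $\tau$, and $\|r\|_1\le1$. Therefore $\tau J(J-1)/2\le1$, and
$$J\le1+\sqrt{2/\tau}. \tag{4}$$

Consider the vectors $\eta$ that satisfy $|\eta_i|\le|\xi_i|$ for all $i$, have sum zero on every bin, and satisfy $\langle\eta,\xi\rangle=\langle\eta,c-r\rangle=0$. They form a polytope containing $0$. Following the rounding idea of Beck and Fiala (1981), let $\eta$ be an extreme point.

There are $J+2$ equality constraints. If more than $J+2$ coordinates had $|\eta_i|<|\xi_i|$, we could perturb them in two opposite directions inside the polytope. So at most $J+2$ coordinates do, and
$$0\le\|\xi\|_2^2-\|\eta\|_2^2\le(J+2)(3\tau/2)^2\lesssim\tau^{3/2}. \tag{5}$$

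Define
$$x(\theta)=c-\xi\cos\theta+\eta\sin\theta,\qquad0\le\theta\le\pi .$$
This path runs from $p$ to $q$, and its coordinates sum to one. Also
$$x_i(\theta)\ge c_i-\sqrt2\,|\xi_i|\ge-(\sqrt2-1)|\xi_i|.$$
Its negative mass is thus at most $\sqrt2-1<1/2$, so $x(\theta)\in\mathcal X$. Its derivative is $\dot x=\xi\sin\theta+\eta\cos\theta$. For all $i$ we have $|x_i-r_i|\le6\tau$ and $|\dot x_i|\le3\tau$.

**The gradient along the path.** Fix $\theta$ and apply Lemma 1 at $x=x(\theta)$. For each bin $B$, let $r_B$ be its value and let $j_B\in B$ minimize $|x_j|$ over $B$. Set
$$G_B=g_{j_B}-\kappa\,(x_{j_B}-r_B).$$
For $i\in B$ we then have $g_i=G_B+\kappa(x_i-r_i)+E_i$. Here $E_{j_B}=0$, and $E_i=(\kappa_{ij_B}-\kappa)(x_i-x_{j_B})$ otherwise.

By (3) and the choice of $j_B$, we have $|E_i|\lesssim N^{3/2}\tau|x_i|$. Since $\|x\|_1\le2$, it follows that
$$\frac d{d\theta}f(x(\theta))=\sum_BG_B\sum_{i\in B}\dot x_i+\kappa\,\langle\dot x,x-r\rangle+O(N^{3/2}\tau^2). \tag{6}$$

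**The first term of (6).** Distinct bins satisfy $|r_B-r_{B'}|\ge\tau$, and $N\tau\le\sqrt N$. Lemma 1 therefore gives
$$|G_B-G_{B'}|\lesssim\min\big\{\sqrt N,\;N(|r_B-r_{B'}|+12\tau)\big\}+N\tau\lesssim\min\big\{\sqrt N,\;N|r_B-r_{B'}|\big\}.$$
Interpolate the points $(r_B,G_B)$ linearly, extend by constants to $[0,\infty)$, and subtract the value at $0$. The resulting function $G$ is a universal constant times a function allowed in the definition of $\|\cdot\|_r$.

The vector $\eta$ sums to zero on each bin, and $\xi$ sums to zero overall. So the first term of (6) equals $\sin\theta\sum_i\xi_iG(r_i)$, which is $O(\|p-q\|_r)$.

**The second term of (6).** The orthogonality conditions on $\eta$ give
$$\langle\dot x,x-r\rangle=\sin\theta\,\langle\xi,c-r\rangle-\sin\theta\cos\theta\,\big(\|\xi\|_2^2-\|\eta\|_2^2\big).$$
We have $4\langle\xi,c-r\rangle=C(q-r)-C(p-r)$ and $|\kappa|\lesssim N$. By (5), the second term is $O\big(N|C(p-r)-C(q-r)|+N\tau^{3/2}\big)$.

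Finally, $\tau\le N^{-3/4}$ implies that both $N^{3/2}\tau^2$ and $N\tau^{3/2}$ are at most $N^{3/4}\tau$. Integrating (6) over $[0,\pi]$ completes the proof. ∎

## F Proof of Theorem 5

Each user takes part in one run of Mechanism 1, and the schedule of runs is fixed in advance. So the algorithm is non-interactive, and it is private by Theorem 1.

Call a run in stage $j$ *good* if $D_{n_j}(p,\hat p)\le1/7$. By Theorem 2 and Markov's inequality, each run is good with probability at least $3/4$. By Hoeffding's inequality, the good runs fail to form a strict majority in stage $j$ with probability at most $e^{-R_j/8}\le\delta/(2(j+1)^2)$.

Hence, with probability at least $1-\delta$, the good runs form a strict majority in every stage. This event does not depend on $\mathcal P$. Assume that it occurs.

If $p\in\mathcal P$, no good run meets the condition in Step 3. So the algorithm never rejects.

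Now let $n=n^*(p)$, and let $j$ be the first stage with $n_j\ge n$. Then $n_j\le2n$. The mechanism that defines $n^*(p)$ shows that $D_{n_j}(p,q)\ge1/3$ for every $q\in\mathcal P$. Every good run therefore has
$$\inf_{q\in\mathcal P}D_{n_j}(\hat p,q)\ge\frac13-\frac17>\frac17,$$
and the algorithm rejects by stage $j$. Since $j+1=O(\log(4N))$, summing the geometrically increasing costs from Theorem 2 gives the stated bound. ∎

## G Proof of Theorem 6

**The distributions.** Let $b_i=(k+i)/Z$ for $i\in[k]$, where $Z=k^2+k(k+1)/2\le2k^2$. With $\bar z$ as in Section D, now define
$$p_z=b+k^{-3}\bar z,\qquad z\in\{-1,1\}^{k/2}.$$
For $k\ge8$ this is a distribution, and its entries increase in steps of at least $1/(4k^2)$.

Let $S$ be a list of $T=\lceil e^{k/32}\rceil$ sign vectors, to be chosen below. Let $\mathcal P$ consist of all relabelings of the distributions $p_z$ with $z\in S$. Call $z$ *far* if $\langle z,z'\rangle\le k/4$ for all $z'\in S$. For any $S$, Hoeffding's inequality shows that a uniform $z$ is far with probability at least $1-Te^{-k/16}=1-o(1)$.

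**Far alternatives have small $n^*$.** Fix a far $z$. Suppose the data come from a relabeling of $p_{z'}$, where $z'=z$ or $z'\in S$.

By Lemma 3, $O(k^4\log k/\alpha^2)$ users estimate every probability to within $1/(10k^2)$ with probability $0.95$. Sorting the estimates then undoes the relabeling. Another $O(k^4/\alpha^2)$ users estimate $\langle\bar z,p_{z'}\rangle$ to within $1/(5k^2)$ with probability $0.95$.

The quantity $\langle\bar z,p_{z'}-b\rangle=2\langle z,z'\rangle/k^3$ equals $1/k^2$ if $z'=z$, and is at most $1/(2k^2)$ if $z'\in S$. Comparing its estimate with $3/(4k^2)$ shows that $n^*(p_z)=O(k^4\log k/\alpha^2)$.

**The choice of $S$.** We adapt the soft covering argument (Han and Verdú, 1993). The mechanism may depend on $S$, so we make $S$ work for all possible likelihood functions at once.

Let $n'=\lfloor10^{-7}k^6/\alpha^2\rfloor$ and $K=e^{k/100}$. For $w=(w_1,\dots,w_{n'})$ with each $w_u\in[1,e]^k$, define
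$$\ell_w(z)=\frac{\prod_u\langle p_z,w_u\rangle}{\mathbb E_{z'}\prod_u\langle p_{z'},w_u\rangle},\qquad F_w(z)=\min\{\ell_w(z),K\},$$
where $z'$ is uniform. Note that $\mathbb E_z\ell_w(z)=1$.

Rounding every $\log w_u(i)$ down to a multiple of $1/(200n')$ changes $F_w$ pointwise by a factor between $e^{-0.005}$ and $e^{0.005}$. There are at most $(200n'+1)^{kn'}$ rounded tuples. For fixed $\alpha$, the logarithm of this number is polynomial in $k$.

Draw the entries of $S$ independently and uniformly. For a fixed $w$, Hoeffding's inequality shows that the average of $F_w$ over $S$ falls below $\mathbb E_zF_w-0.01$ with probability at most $\exp(-2\cdot10^{-4}\,T/K^2)$. Since $T/K^2\ge e^{k/100}$, for large $k$ some $S$ avoids this for every rounded tuple. Fix such an $S$. Undoing the rounding and using $\mathbb E_zF_w\le1$ gives
$$\frac1T\sum_{z\in S}F_w(z)\ge\mathbb E_zF_w(z)-0.02\qquad\text{for all }w. \tag{7}$$

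**Likelihood ratios are rarely large.** Let $M$ be any $\alpha$-LDP mechanism with $n'$ users. Let $z$ be uniform, let $\omega\sim M(p_z)$, and let $\mu$ be the marginal law of $\omega$. By (9) below, the ratio $\ell_\omega(z)=M(p_z)(\omega)/\mu(\omega)$ is one of the functions $\ell_w$.

Flipping one entry of $z$ moves $p_z$ by $4/k^3$ in $\ell_1$. By Lemma 2 and Jensen's inequality, the KL divergence between the two transcript laws is at most $64\alpha^2n'\cdot16/k^6\le1024\cdot10^{-7}$. The entries of $z$ are independent, so the mutual information satisfies
$$\mathbb E\log\ell_\omega(z)=I(z;\omega)\le\sum_{j=1}^{k/2}I(z_j;\omega\mid z_{-j})\le512\cdot10^{-7}k .$$
The negative part of $\log\ell_\omega(z)$ has mean at most $1/e$, because $t\log(1/t)\le1/e$. For large $k$, Markov's inequality now gives
$$\Pr[\ell_\omega(z)>K]\le\frac{512\cdot10^{-7}k+1}{k/100}\le0.02. \tag{8}$$

**Conclusion.** For any set $\mathcal O$ of transcripts, (7) and (8) imply
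$$\frac1T\sum_{z\in S}M(p_z)(\mathcal O)\ge\sum_{\omega\in\mathcal O}\mu(\omega)\Big(\mathbb E_z\min\{\ell_\omega(z),K\}-0.02\Big)\ge\mu(\mathcal O)-0.04 .$$

Take $M$ to be the sequential test, halted when it asks for user $n'+1$, and let $\mathcal O$ be the event that it has rejected. (If it can query its first $n'$ users forever, also halt it after a fixed number of steps and let that number grow.) The left side is at most $1/3$, so $\mu(\mathcal O)<0.38$. A $1-o(1)$ fraction of the vectors $z$ are far. Hence some far $z$ has $M(p_z)(\mathcal O)<1/2$. ∎

## H Technical tools

### H.1 Transcripts at signed and complex inputs

We start from the rectangle property of communication protocols, which Duchi and Rogers (2019) and Joseph et al. (2019) also use for local privacy. A transcript $\omega$ occurs exactly when the coins of the server and of each user are consistent with it. These coins are independent. So if user $u$ holds symbol $i_u$, then
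$$\Pr[\omega\mid i_1,\dots,i_n]=\rho(\omega)\prod_{u=1}^nw_{u,\omega}(i_u). \tag{9}$$

Under $\alpha$-LDP, a transcript that is possible for one input is possible for all inputs. We discard the others. Privacy then lets us normalize so that $w_{u,\omega}\in[1,e^\alpha]^k$, and in particular $\sum_\omega\rho(\omega)\le1$.

For $x\in\mathbb C^k$ define
$$P_x(\omega)=\rho(\omega)\prod_{u=1}^n\langle x,w_{u,\omega}\rangle,\qquad\langle x,w\rangle=\sum_ix_iw(i).$$
For $p\in\Delta_k$ we have $P_p=M(p)$. Expanding the product and using (9) gives
$$\sum_\omega P_x(\omega)=\Big(\sum_ix_i\Big)^n. \tag{10}$$

**Lemma 2.** *Let $x\in\mathbb R^k$ satisfy $\sum_i x_i=1$ and $\|x\|_1\le2$. Then $P_x$ is a probability distribution. For every $\zeta\in\mathbb C^k$ with $\sum_i\zeta_i=0$,*
$$\sum_\omega\frac{|P_{x+\zeta}(\omega)|^2}{P_x(\omega)}\le\exp\big(64\,\alpha^2n\,\|\zeta\|_1^2\big).$$

*Proof.* Let $w\in[1,e^\alpha]^k$. The negative mass of $x$ is at most $1/2$, and $\alpha\le1$. Hence
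$$\langle x,w\rangle\ge\frac32-\frac e2>\frac18.$$
Together with (10), this shows that $P_x$ is a probability distribution.

Since $\zeta$ sums to zero, $|\langle\zeta,w\rangle|\le\frac{e^\alpha-1}2\|\zeta\|_1\le\alpha\|\zeta\|_1$. So the ratio
$$a_u(\omega)=\frac{\langle\zeta,w_{u,\omega}\rangle}{\langle x,w_{u,\omega}\rangle}$$
has modulus at most $t=8\alpha\|\zeta\|_1$. It follows that $|1+a_u|^2\le1+t^2+2\,\mathrm{Re}\,a_u$.

Let $x'=x+2\,\mathrm{Re}\,\zeta/(1+t^2)$, a real vector that sums to one. By (10),
$$\sum_\omega P_x(\omega)\prod_u|1+a_u|^2\le\sum_\omega P_x(\omega)\prod_u\big(1+t^2+2\,\mathrm{Re}\,a_u\big)=(1+t^2)^n\sum_\omega P_{x'}(\omega)=(1+t^2)^n .$$
The left side is the sum in the statement, and $(1+t^2)^n\le e^{nt^2}$. ∎

### H.2 One-bit frequency estimation

The following facts are standard.

**Lemma 3.** *Suppose $m$ users whose hashed samples are independent with law $p\in\Delta_d$ follow Steps 2 and 3 of Mechanism 1. Let $y=\frac1{\lambda m}\sum_uv_us_u$. Then*
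$$\mathbb E\,y=p,\qquad\mathrm{Cov}(y)\preceq\frac{I}{m\lambda^2},\qquad\Pr\big[\|y-p\|_\infty>t\big]\le2d\,e^{-m\lambda^2t^2/2}.$$
*Moreover, for any fixed $s\in\{-1,1\}^d$, an $\alpha$-LDP mechanism with $O(1/(\alpha^2t^2))$ users estimates $\langle s,p\rangle$ to within $t\le1$ with probability $0.95$.*

*Proof.* Given $s_u$ and the hashed sample $i$, the bit $v_u$ has mean $\lambda s_u(i)$. Since $\mathbb E[s_us_u^\top]=I$, we get $\mathbb E[v_us_u]=\lambda p$. Since $v_u^2=1$, the second moment matrix of $v_us_u$ is $I$, which gives the covariance bound. The tail bound follows from Hoeffding's inequality and a union bound over the $d$ coordinates.

For the last claim, give every user the same vector $s$. Then $v_u/\lambda$ has mean $\langle s,p\rangle$ and absolute value $1/\lambda\le3/\alpha$, and Hoeffding's inequality applies again. ∎
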